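\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tlO}{\tilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\Reg}{\mathrm{Reg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Remembering an Equilibrium---The Memory Cost of\\ Breaking the Curse of Multiagents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
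V-learning finds an $\epsilon$-approximate coarse correlated equilibrium (CCE) of a Markov game from a number of episodes that is logarithmic in the number of agents. To execute it, each agent keeps her policies from all $K$ training episodes. In two-player zero-sum games, one Markov policy per agent is known to be enough. We prove that no such saving is possible in general-sum games. Already in one-step games with many players, $A$ actions each, and $\epsilon$ somewhat below $1/\sqrt A$, every algorithm with polynomial sample complexity leaves some agent with $\tilde\Omega(\sqrt A/\epsilon)$ bits to store. The bound allows centralized training, arbitrary encodings and unlimited shared randomness, and it holds although equilibria with $\tlO(A)$ bits per agent always exist.

We also show that the bound is attained. A new bandit subroutine lets V-learning keep its sample complexity, up to logarithms, while the private memory of an agent grows with $\sqrt K$ instead of $K$. For a fixed horizon and number of states, the memory needed to avoid the curse of multiagents is therefore $\tilde\Theta(\sqrt A/\epsilon)$ bits.
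\end{abstract}

\section{Introduction}

In a Markov game with $m$ agents and $A$ actions each, the number of joint actions is $A^m$. Algorithms whose sample complexity scales with this number are said to suffer from \emph{the curse of multiagents}. Jin, Liu, Wang and Yu \cite{vlearning} showed that V-learning avoids it: with $S$ states and horizon $H$, it learns an $\epsilon$-CCE from $K=\tlO(H^5SA/\epsilon^2)$ episodes. The equilibrium is also executed in a decentralized way. A random seed is broadcast once, and each agent then acts from her own memory.

That memory is large. The output policy is a nested mixture of all the policies used in training, and \cite{vlearning} bounds its size by $\cO(HSAK)$ per agent. Section 6 of that paper is devoted to this cost. It gives a monotonic variant which needs only $\cO(HSA)$ space, but only for two-player zero-sum games.

In general-sum games, small equilibria do exist. A rounded Markov Nash equilibrium is an $\epsilon$-CCE that takes $\tlO(HSA)$ bits per agent. Nash equilibria are hard to learn, but this does not settle the matter, because agents with short programs and a shared seed can generate highly correlated play with enormous support. We are led to the following question:
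\begin{center}
\textbf{How much must an agent \emph{remember} to execute an equilibrium\\ that was learned without the curse of multiagents?}
\end{center}

\begin{table}[t]
\renewcommand{\arraystretch}{1.4}
\centering
\caption{\label{tab:summary} Episodes and memory for an $\epsilon$-CCE when $H=S=1$, $m$ is large, and $\epsilon$ is below $1/\sqrt A$ by a polylogarithmic factor. Theorems \ref{thm:lower} and \ref{thm:upper} treat general $H$ and $S$.}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Output policy} & \textbf{Episodes} & \textbf{Bits per agent}\\ \hline\hline
Rounded Nash equilibrium \cite{liu} & $\tlO(A^m/\epsilon^2)$ & $\tlO(A)$\\ \hline
V-learning \cite{vlearning} & $\tlO(A/\epsilon^2)$ & $\tlO(A^2/\epsilon^2)$\\ \hline
V-learning, then a sampled support \cite{bbp} & $\tlO(A/\epsilon^2)$ & $\tlO(1/\epsilon^2)$\\ \hline
Compressed V-learning (Theorem \ref{thm:upper}) & $\tlO(A/\epsilon^2)$ & $\tlO(\sqrt A/\epsilon)$\\ \hline
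Any encoding (Theorem \ref{thm:lower}) & $\mathrm{poly}(m,A,1/\epsilon)$ & $\tilde\Omega(\sqrt A/\epsilon)$\\ \hline
\end{tabular}
\end{table}

For fixed $H$ and $S$, we show that the answer is $\tilde\Theta(\sqrt A/\epsilon)$ bits (Table \ref{tab:summary}). This is the geometric mean of the size of a mixed strategy and the size of a sampled support. Our main result is the lower bound. It implies that, with binary actions, reducing the memory to $\epsilon^{-0.99}$ bits costs $\exp(m^{\Omega(1)})$ episodes. For general $H$ and $S$, the same argument also gives $\tilde\Omega(HS\cdot A^{3/5}(H/\epsilon)^{4/5})$ bits. Hence the size of a Markov policy must be exceeded by a polynomial factor for small $\epsilon$, however many states there are. The matching upper bound stays within the V-learning framework and keeps training fully decentralized.

\subsection{Related work}

\paragraph{Markov games.} V-learning originates in \cite{bjy} and was extended to general-sum games in \cite{vlearning,song,mao}. Later algorithms learn Markov CCE without the curse of multiagents \cite{dgz,wang,cui}, or sharpen the sample complexity given a simulator \cite{li}. Their outputs still mix polynomially many product distributions at each state, so being Markov does not make them small.

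\paragraph{Small supports and sparse mixtures.} Babichenko, Barman and Peretz \cite{bbp} showed that $\cO(\log(mA)/\epsilon^2)$ sampled joint actions form an $\epsilon$-CCE. To our knowledge, this is the best previous memory bound for an efficiently learned CCE with many players. Lower bounds on support size appear in \cite{arieli,support}. Foster, Golowich and Kakade \cite{fgk} proved computational and statistical hardness for CCE of Markov games that are sparse mixtures of product policies; see also \cite{aks,yab}. These are the closest earlier lower bounds. They count components in a prescribed representation, and so do not bound the length of an arbitrary encoding. Indeed, the policy in our upper bound mixes about $1/\epsilon^2$ joint actions, and with binary actions each agent stores it in about $1/\epsilon$ bits.

\paragraph{Queries and memory.} Exponentially many payoff queries are needed for exact correlated equilibria \cite{hartnisan} and for approximate Nash equilibria \cite{babichenko}. Tradeoffs between queries and memory in convex optimization \cite{marsden} restrict the working memory of the algorithm. We leave working memory unrestricted and count only what is kept after training.

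\paragraph{Techniques.} The lower bound uses a chain of hidden random vectors, as in oracle lower bounds for optimization \cite{ny,carmon}. Its auditors resemble the kibitzers of \cite{borgs,fgk}, and it uses random rounding for stability as in \cite{ilps}. The upper bound uses implicit exploration \cite{neu}, and compression by rejection sampling \cite{harsha} from a short seed \cite{feldman}. Our bandit algorithm was suggested by the fact that a trader can profit from a price that oscillates too much \cite{vovk}, and by market makers that reinvest their fees \cite{uniswap}.

\section{Preliminaries}

We use the tabular episodic model of \cite{vlearning}. There are $m$ players with at most $A\ge2$ actions each, $S$ states, $H$ steps, a fixed initial state $s_1$, transitions $\P_h(\cdot|s,\mathbf a)$, and deterministic rewards $r_{j,h}(s,\mathbf a)\in[0,1]$. When $H=1$ only one state is reachable, and we take $S=1$. A joint policy $\pi$ may depend on a shared random seed $\omega$. Its value for player $j$ is $V^\pi_{j,1}(s_1)$. The best value she can obtain against $\pi_{-j}$ with a policy independent of $\omega$ is $V^{\dagger,\pi_{-j}}_{j,1}(s_1)$. The symbols $\tlO$ and $\tilde\Omega$ hide factors polylogarithmic in $m,H,S,A,K,1/\epsilon$ and the inverse failure probability.

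\paragraph{V-learning.} Let $\alpha_t=(H+1)/(H+t)$ and $\alpha_t^i=\alpha_i\prod_{i'=i+1}^t(1-\alpha_{i'})$. Each agent initializes $V_h(s)=H+1-h$. On the $t$-th visit to $(h,s)$, with reward $r$ and next state $s'$, she sets
\[
\tilde V_h(s)\leftarrow(1-\alpha_t)\tilde V_h(s)+\alpha_t\big(r+V_{h+1}(s')+\beta_t\big),\qquad V_h(s)\leftarrow\min\{H+1-h,\tilde V_h(s)\}.
\]
Her actions at $(h,s)$ come from a bandit algorithm, which receives the loss $(H-r-V_{h+1}(s'))/H$.

The output policy uses $\omega$ to draw an episode index $k$ uniformly from $[K]$. At step $h$, let $k^1<\dots<k^t<k$ be the earlier episodes that visited $(h,s_h)$. The policy draws $i\in[t]$ with probability $\alpha_t^i$, replaces $k$ by $k^i$, and has every agent play her policy from that episode. If $t=0$, we let the agents play fixed actions from then on.

\subsection{Learning objectives}

\begin{definition}[Coarse Correlated Equilibrium]
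A joint policy $\pi$ is an \textbf{$\epsilon$-CCE} if $V^{\dagger,\pi_{-j}}_{j,1}(s_1)-V^\pi_{j,1}(s_1)\le\epsilon$ for every player $j$.
\end{definition}

\begin{definition}[Learner with Bounded Memory]
A \textbf{$(K,b,L)$-learner} consists of a training algorithm, a distribution of seeds $\omega$, and decoders $\mathsf{Dec}_{j,h}$, all fixed before the game is chosen. The training algorithm controls all players for $K$ episodes and observes all states and rewards. It outputs private strings $M_1,\dots,M_m\in\{0,1\}^b$ and a public record $M_0\in\{0,1\}^L$. The output policy draws a fresh $\omega$ and plays
\[
a_{j,h}=\mathsf{Dec}_{j,h}(M_j,M_0,\omega,s_1,\dots,s_h).
\]
\end{definition}

Computation and seed length are unlimited, so private randomization is included. The public record may be broadcast with the seed. As in V-learning, the decoders do not read rewards or other agents' actions during execution. This restriction is vacuous when $H=1$.

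\section{A Lower Bound on Memory}

In this section, we state the lower bound and describe the games behind it. The proof is in Appendix \ref{app:lower}.

\subsection{Main result}

\begin{theorem}\label{thm:lower}
There is an absolute constant $Z_0$ such that the following holds. Let $\beps=\epsilon/H$, $Z=\lceil\max\{Z_0,H,S,A,L,1/\beps\}\rceil$ and $\ell=\log(KZ)$. Suppose $m\ge Z^{161}$ and $\beps\le 1/(\sqrt A\,\ell^5)$. If a $(K,b,L)$-learner outputs an $\epsilon$-CCE with probability at least $1/2$ in every Markov game with parameters $(m,H,S,A)$, then
\[
b\ \ge\ \frac1{\ell^4}\max\left\{\frac{\sqrt A}{\beps},\ \ HS\cdot\frac{A^{3/5}}{\beps^{4/5}}\right\}.
\]
\end{theorem}

The number of episodes enters only through its logarithm, so the theorem covers every polynomial sample complexity. It also applies to correlated equilibria, since these are CCE. We have not optimized the exponent $161$. Read in the other direction, the theorem says that short memories bring back the curse of multiagents.

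\begin{corollary}
Fix $\gamma\in(0,1)$, and let $H=S=1$, $A=2$, $L\le1/\epsilon$ and $m=\lceil1/\epsilon\rceil^{161}$. For small $\epsilon$, a learner as in Theorem \ref{thm:lower} with $b\le\epsilon^{-(1-\gamma)}$ needs $K\ge\exp(\Omega(\epsilon^{-\gamma/5}))=\exp(m^{\Omega(\gamma)})$ episodes.
\end{corollary}

Indeed, if $\ell\le\epsilon^{-\gamma/5}/2$, then Theorem \ref{thm:lower} applies and contradicts the bound on $b$.

\subsection{The hard game}\label{sec:game}

Let $N=2^D$ be the smallest power of two exceeding $K$, and set
\[
d=\lfloor A/2\rfloor,\quad n=Z^{80},\quad \zeta=Z^{-4},\quad \Lambda=10\sqrt{\log Z},\quad \eta=24\Lambda^3\beps,\quad\lambda=\eta/\sigma .
\]
We take $\sigma=(\eta\sqrt d)^{1/2}$ for the first bound in Theorem \ref{thm:lower}, and $\sigma=(\eta\sqrt d)^{2/5}$ for the second. We equip $\R^{[n]\times[d]}$ with the inner product $\la x,x'\ra=\frac1{nd}\sum_{i,k}x(i,k)x'(i,k)$ and its norm $\|\cdot\|$. The ordinary Euclidean norm is $\|\cdot\|_2$.

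Transitions are uniform over the states, whatever the actions. If $S>1$, the first step has zero rewards. Every other pair $(h,s)$ carries an independent copy of the following random \emph{stage game}. There are $P\ge HS/2$ copies, all with the same players.

\paragraph{Players.} There are $n$ \emph{carriers} $i\in[n]$ and $n^2$ \emph{auditors} $(i,r)\in[n]^2$. Any remaining players have no influence and no reward. Carrier $i$ chooses $(k_i,\chi_i)\in[d]\times\{\pm1\}$, and auditor $(i,r)$ chooses $z_{ir}\in\{\pm1\}$. We represent the carriers' actions by $y(i,k)=d\,\chi_i\one\{k_i=k\}$.

\paragraph{Signals.} The game is determined by independent uniform \emph{signals} $g_1,\dots,g_N\in\{\pm1\}^{[n]\times[d]}$. For $x\in\R^N$, write $Gx=\sum_jx_jg_j$. A joint action has correlations
\[
c_j=\la y,g_j\ra,\qquad \rho_j=\Big(c_j^2+\frac1{nd}\sum_{r,k}\Big(\frac1n\sum_iz_{ir}g_j(i,k)\Big)^2\Big)^{1/2}.
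\]
For $U$ uniform on $[0,1]$, its \emph{report} is the pair $(J,\hat c)$ given by
\[
J=\{j:\rho_j>(1+U)\zeta\},\qquad \hat c_j=Z^{-7}\lfloor Z^7c_j+U\rfloor\,\one\{j\in J\}.
\]
If $N\in J$, all payoffs $u$ below are defined to be zero. Suppose now that $N\notin J$.

\paragraph{Label.} Let $\tau_j=\|\hat c_{\ge j}\|_2$ for $j\ge1$, and $\tau_0=\infty$. Put
\[
j^-=\max\{j\ge0:\tau_j\ge2\sigma\},\qquad j^+=\min\{j\ge1:\tau_j\le\sigma\}.
\]
The \emph{label} $v$ is the unique integer in $(j^-,j^+]$ divisible by the highest power of two. With $\max\emptyset=0$, it satisfies
\begin{equation}\label{eq:label}
|\hat c_v|<2\sigma\qquad\text{and}\qquad v\le\max J+1 .
\end{equation}
If $j^-\ge1$, let $\phi\in\R^N$ be the restriction of $\hat c$ to $[j^-,j^+)$, normalized to $\|\phi\|_2=1$. Otherwise let $\phi=0$.

\paragraph{Rewards.} Define
\[
w=y-G\hat c,\qquad f(i,k)=\frac1n\sum_rz_{ir}\,(G\phi)(r,k),\qquad \theta_j=\la f,g_j\ra\one\{j\in J\}.
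\]
The payoffs are
\begin{equation}\label{eq:payoffs}
u_i=\chi_i\cdot(\lambda g_v-f+G\theta)(i,k_i),\qquad u_{ir}=z_{ir}\cdot\frac1d\sum_k(G\phi)(r,k)\,w(i,k).
\end{equation}
A player with payoff $u$ receives the deterministic reward $\frac12+\E_U[\mathrm{clip}(u)]/(8\Lambda^3)$, where $\mathrm{clip}$ projects onto $[-4\Lambda^3,4\Lambda^3]$.

\subsection{Proof overview}

By \eqref{eq:label}, an episode reveals at most one new signal of a stage game, so the learner never reaches $g_N$. The carriers are paid for correlating with $g_v$, but the label is always a signal with which they have correlation $\cO(\sigma)$. If few labels occurred, a fixed strategy correlated with all of them would be a profitable deviation. An equilibrium must therefore use about $1/\sigma^2$ labels.

The rule that selects $v$ ensures that many labels can only arise from correlations in many separate directions $\phi$. Storing these directions accurately costs about $d/\sigma^2$ bits per carrier. Storing noisy versions is cheaper. However, stored noise reappears whenever the same direction is used, and the auditors can bet on it at the carriers' expense. Keeping their winnings below $\cO(\eta)$ costs about $\sigma^2/\eta^2$ bits. The two costs meet at $\sqrt d/\eta$.

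\section{Compressed V-Learning}

In this section, we show that V-learning can attain the lower bound. We change only its bandit subroutine and the way the iterates are stored. By duplicating actions, we assume that every player has exactly $A$ of them. Let $\iota=\lceil C\log(2mHSAK/\delta)\rceil$ for a large absolute constant $C$.

\subsection{Training algorithm}

Split the visits to each $(h,s)$ into \emph{phases}. Phase $\nu$ starts at visit $t_\nu$ and has length $n_\nu=\lceil t_\nu/H\rceil$, with $t_1=1$. In each phase, an agent runs a new copy of Algorithm \ref{alg:bandit}. She multiplies the loss of visit $i$ by $e^{-1}\prod_{i'=t_\nu}^{i-1}(1+H/i')$, which is at most $1$.

\begin{algorithm}[t]
\caption{\textsc{Bandit with Compressible Iterates} (one phase of length $n$)}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $\gamma=1/\sqrt{An}$, $W=100\iota^2\sqrt{An}$, $\Delta^2=\min\{1/4,A/\sqrt n\}$.
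\STATE \textbf{Initialize:} for each action $a$, $w_a\leftarrow W$, $x_a\leftarrow0$, $\Theta_a\leftarrow0$.
\FOR{each batch $\tau$ of $A$ consecutive rounds (the last may be shorter)}
\STATE $\Psi_a\leftarrow\exp\big(\iota\,[\log(W/w_a)+x_a^2/2+\Delta\Theta_a]\big)$ and $p_\tau(a)\propto(1+x_a)\Psi_a/w_a$.
\STATE in each round $i$ of the batch, play $a_i\sim p_\tau$ and observe the loss $\tilde l_i$.
\STATE $\hat L_\tau(a)\leftarrow\sum_{i\in\tau}\tilde l_i\one\{a_i=a\}/(p_\tau(a)+\gamma)$ for all $a$.
\FOR{each action $a$}
\STATE $z_a\leftarrow(\la p_\tau,\hat L_\tau\ra-\hat L_\tau(a))/w_a$; if $z_a\ge1$, skip the next two lines.
\STATE $w_a\leftarrow(1-z_a)w_a$ and $x'\leftarrow x_a-\log(1-z_a)$.
\STATE $x_a\leftarrow$ projection of $x'$ onto $[-\Delta,\Delta]$, and then $\Theta_a\leftarrow\Theta_a+|x'-x_a|$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:bandit}, $\la\cdot,\cdot\ra$ is the ordinary inner product, and $w_a$ is the unused regret budget against action $a$. The variable $x_a$ follows small movements of $-\log w_a$, while $\Theta_a$ accumulates the movement that does not fit into $[-\Delta,\Delta]$. The factor $1+x_a$ makes the algorithm gain from such movement, which allows $\Theta_a$ to be included in the potential $\Psi_a$. A single bound on the potential then controls both the regret and the number of substantial changes of $p_\tau$.

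\subsection{Output policy}

For each batch $\tau$, an agent stores one fresh action drawn approximately from $p_\tau$. She does not write these actions down individually. She stores a rarely changing approximation $q_\tau$ of $p_\tau$, together with a short seed that generates proposals from $q_\tau$. For each long group of batches, she then stores only the index of the proposal accepted by rejection sampling. Lemma \ref{lem:encode} gives the details.

The output policy is that of V-learning, except that on drawing visit $i$, each agent plays her stored action for the batch containing $i$. The indices $k^i$ depend only on the list of states visited in training. This list is the same for all agents, and it forms the public record. It is empty when $S=1$.

\subsection{Guarantees}

\begin{theorem}\label{thm:upper}
Choose $\beta_t=c\,\iota^2\sqrt{H^3A/t}$ for a large absolute constant $c$. Compressed V-learning is a $(K,b,L)$-learner with
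\[
b=\tlO\big(\sqrt{H^3SK}+H^2SA\big),\qquad L=HK\lceil\log_2S\rceil .
\]
With probability at least $1-\delta$, its output is an $\cO(\iota^2\sqrt{H^5SA/K})$-CCE.
\end{theorem}

Thus $K=\tlO(H^5SA/\epsilon^2)$ episodes and $\tlO(H^4S\sqrt A/\epsilon+H^2SA)$ private bits suffice for an $\epsilon$-CCE. The record length is polylogarithmic in $m$, so Theorem \ref{thm:lower} permits it once $m$ is a large enough polynomial in the other parameters. In the range of Theorem \ref{thm:lower}, and for fixed $H$ and $S$, the two bounds agree up to logarithms.

\section{Conclusion}

The output policy of V-learning can be stored in about $\sqrt K$ private bits per agent. For fixed $H$ and $S$, no algorithm with polynomial sample complexity does substantially better. In particular, the space bound of monotonic V-learning cannot be extended to many-player general-sum games.

Our bounds are not tight in $H$ or $S$. For binary actions, constant $H\ge2$ and very many states, they place the memory per state between $\epsilon^{-4/5}$ and $\epsilon^{-1}$, and the upper bound uses the public record. The lower bound concerns the largest memory among the agents, and we make no claim about their average.

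\begin{thebibliography}{99}\small
\bibitem{aks} I. Anagnostides, A. Kalavasis, T. Sandholm. Barriers to welfare maximization with no-regret learning. arXiv:2411.01720, 2024.
\bibitem{uniswap} G. Angeris, H.-T. Kao, R. Chiang, C. Noyes, T. Chitra. An analysis of Uniswap markets. Preprint, 2019.
\bibitem{arieli} I. Arieli, Y. Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956, 2017.
\bibitem{babichenko} Y. Babichenko. Query complexity of approximate Nash equilibria. \emph{Journal of the ACM}, 2016.
\bibitem{bbp} Y. Babichenko, S. Barman, R. Peretz. Small-support approximate correlated equilibria. arXiv:1308.6025, 2013.
\bibitem{bjy} Y. Bai, C. Jin, T. Yu. Near-optimal reinforcement learning with self-play. \emph{NeurIPS}, 2020.
\bibitem{borgs} C. Borgs, J. Chayes, N. Immorlica, A. Kalai, V. Mirrokni, C. Papadimitriou. The myth of the folk theorem. \emph{STOC}, 2008.
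\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{cui} Q. Cui, K. Zhang, S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. arXiv:2302.03673, 2023.
\bibitem{dgz} C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991, 2022.
\bibitem{feldman} V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. \emph{ICML}, 2021.
\bibitem{fgk} D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287, 2023.
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}, 2010.
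\bibitem{hartnisan} S. Hart, N. Nisan. The query complexity of correlated equilibria. arXiv:1305.4874, 2013.
\bibitem{ilps} R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{qlearning} C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem{vlearning} C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning---a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
\bibitem{li} G. Li, Y. Chi, Y. Wei, Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. arXiv:2208.10458, 2022.
\bibitem{liu} Q. Liu, T. Yu, Y. Bai, C. Jin. A sharp analysis of model-based reinforcement learning with self-play. \emph{ICML}, 2021.
\bibitem{mao} W. Mao, T. Ba\c{s}ar. Provably efficient reinforcement learning in decentralized general-sum Markov games. \emph{Dynamic Games and Applications}, 2023.
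\bibitem{marsden} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. \emph{COLT}, 2022.
\bibitem{ny} A. Nemirovski, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{neu} G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.
\bibitem{support} A. Soleymani, P. Jaillet, G. Farina, A. Rafiey. Settling the support complexity of correlated equilibria. arXiv:2611.20362, 2026.
\bibitem{song} Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.
\bibitem{vovk} V. Vovk. Continuous-time trading and the emergence of volatility. \emph{Electronic Communications in Probability}, 2008.
\bibitem{wang} Y. Wang, Q. Liu, Y. Bai, C. Jin. Breaking the curse of multiagency: provably efficient decentralized multi-agent RL with function approximation. arXiv:2302.06606, 2023.
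\bibitem{yab} A. E. Yorulmaz, U. Aydin, T. Ba\c{s}ar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.
\end{thebibliography}

\appendix

\section{Notations and Basic Lemmas}

\subsection{Notations}

For the lower bound, we use the notation of Section \ref{sec:game} and take $Z_0$ sufficiently large. The hypotheses of Theorem \ref{thm:lower} give $\eta\sqrt d=\cO(\ell^{-7/2})$. Hence, for both choices of $\sigma$,
\begin{equation}\label{eq:params}
\log N\le Z,\qquad 1/Z\le\eta\le\sigma\le1,\qquad \sigma^2\ell^2=\cO(\ell^{-4/5}).
\end{equation}
A quantity is \emph{negligible} if it is $\cO(Z^{-2})$, and therefore much smaller than $\eta$. A vector $x\in\R^N$ is \emph{sparse} if it has at most $Z^{12}$ nonzero entries. In that case $|(Gx)(i,k)|\le Z^6\|x\|_2$. An index $i\in[n]$ is \emph{wild} for $x$ if $\max_k|(Gx)(i,k)|>\Lambda\|x\|_2$. For $V\subset[n]$, multiplication by $\one_V$ sets the coordinates $(i,k)$ with $i\notin V$ to zero.

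\subsection{Basic lemmas}

The first two lemmas concern random signs and are used for the lower bound.

\begin{lemma}\label{lem:regular}
With probability at least $0.99$, the following hold in every stage game.
\begin{enumerate}
\item For all $k$ and all sparse $x,x'$, $\big|\frac1n\sum_i(Gx)(i,k)(Gx')(i,k)-x\cdot x'\big|\le Z^{-18}\|x\|_2\|x'\|_2$.
\item For every sparse $x$, at most a $Z^{-29}$ fraction of the indices are wild.
\item If $W\in\R^{N\times d}$ has at most $Z^{13}$ nonzero entries, then $\frac1n\sum_r\big|\sum_{j,k}g_j(r,k)W(j,k)\big|\ge\frac12\|W\|_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
View the signals as a sign matrix with rows $i$ and columns $(j,k)$. By Hoeffding's inequality and a union bound, with probability $1-e^{-\Omega(Z^{20})}$ every product of two or four distinct columns has mean at most $Z^{-30}$ in absolute value. Expanding the product gives (1).

For (3), normalize $\|W\|_2=1$ and let $Y$ be the inner sum for a uniform row $r$. Expanding gives $\E Y^2\ge1-Z^{-17}$ and $\E Y^4\le3+Z^{-4}$. By H\"older's inequality, $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge1/2$.

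For (2), normalize $\|x\|_2=1$ and round the entries toward zero to multiples of $Z^{-12}$. This changes $(Gx)(i,k)$ by at most $1$, and there are at most $e^{Z^{14}}$ rounded vectors. For a fixed rounded vector and a fixed $k$, each row exceeds $\Lambda-1$ in absolute value with probability at most $2e^{-(\Lambda-1)^2/2}\le Z^{-30}/2$. So more than $Z^{-30}n$ rows do so with probability at most $e^{-Z^{20}/2}$. Take a union bound and use $d\le Z$.
\end{proof}

\begin{lemma}\label{lem:chi}
If $g$ is a uniform sign vector and $\Pi$ is a fixed orthogonal projection of rank $R$, then $\E\exp(\|\Pi g\|_2^2/4)\le2^{R/2}$.
\end{lemma}
\begin{proof}
For an independent standard Gaussian vector $\xi$, the left side equals $\E\exp(g\cdot\Pi\xi/\sqrt2)$. Averaging over $g$ first bounds this by $\E\exp(\|\Pi\xi\|_2^2/4)=2^{R/2}$.
\end{proof}

The upper bound uses two known facts.

\begin{lemma}[{\cite[Lemma 4.1]{qlearning}}]\label{lem:alpha}
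For $t\ge1$, we have $t^{-1/2}\le\sum_{i\le t}\alpha_t^i/\sqrt i\le2t^{-1/2}$, $\max_i\alpha_t^i\le2H/t$ and $\sum_i(\alpha_t^i)^2\le2H/t$. For $i\ge1$, we have $\sum_{t\ge i}\alpha_t^i=1+1/H$.
\end{lemma}

\begin{lemma}[{\cite{neu}; \cite[Appendix F]{vlearning} with unit weights}]\label{lem:ix}
Suppose $a_i\sim p_i$, and the loss $\tilde l_i\in[0,1]$ has conditional mean $l_i(a_i)$, where $p_i$ and $l_i\in[0,1]^A$ are determined by the past. Let $\hat l_i(a)=\tilde l_i\one\{a_i=a\}/(p_i(a)+\gamma)$. For fixed $t$ and $a$, each of the following holds with probability at least $1-e^{-\iota}$:
\[
\sum_{i\le t}(\hat l_i(a)-l_i(a))\le\iota/\gamma,\qquad \sum_{i\le t}p_i\cdot(l_i-\hat l_i)\le\gamma At+\sqrt{2t\iota}.
\]
\end{lemma}

\section{Proofs for the Lower Bound}\label{app:lower}

In this section, we prove Theorem \ref{thm:lower}. We first replace the output policy by finitely many samples, and then argue about those samples by linear algebra.

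\subsection{Reduction to samples}

Given a joint action and $U$, the \emph{frozen payoff} of a player for an alternative action is obtained from \eqref{eq:payoffs} by substituting that action while keeping the report fixed. A carrier's substitution leaves $v,f,\theta$ unchanged. An auditor's substitution leaves $\phi,w$ unchanged.

\begin{lemma}\label{lem:basic}
On the event of Lemma \ref{lem:regular}, the following hold for every joint action.
\begin{enumerate}
\item For every $U$, $|J|\le Z^9$, $\|c_J-\hat c\|_2\le Z^{-5/2}$ and $\|\hat c\|_2\le2\Lambda$.
\item A change of one player's action changes the report with probability at most $Z^{-60}$ over $U$.
\item If $N\notin J$, then $|f(i,k)|\le1.01$, $\|\theta\|_2\le2$, and $|\la g_j,f-G\theta\ra|\le3\zeta$ for all $j$.
\item Clipping has a negligible effect on the average frozen payoff of the carriers, and on that of the auditors, whichever action each of them substitutes.
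\end{enumerate}
\end{lemma}
\begin{proof}
Let $I\subset[N]$ have size at most $Z^{12}$. By Lemma \ref{lem:regular}(2),
\[
\|c_I\|_2^2=\la y,Gc_I\ra\le\frac1n\sum_i\max_k|(Gc_I)(i,k)|\le(\Lambda+1)\|c_I\|_2 .
\]
By Lemma \ref{lem:regular}(1), $\sum_{j\in I}(\frac1n\sum_iz_{ir}g_j(i,k))^2\le2$ for all $r,k$. So $\sum_{j\in I}\rho_j^2\le2\Lambda^2$. Since $Z^9\zeta^2/4>2\Lambda^2$, fewer than $Z^9$ indices have $\rho_j>\zeta/2$. This gives (1).

One player changes each $c_j$ and $\rho_j$ by at most $2/n$. Only the indices with $\rho_j>\zeta/2$ can then belong to either report. For each of them, membership or rounding changes with probability at most $4Z^7/n$. This gives (2).

The bounds on $f$ and $\theta$ follow from Lemma \ref{lem:regular}(1) and Cauchy--Schwarz. The same lemma gives $|\la g_j,G\theta\ra-\theta_j|\le2Z^{-18}$, which proves (3) for $j\in J$. For $j\notin J$, we also use
\[
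|\la f,g_j\ra|=\Big|\frac1{nd}\sum_{r,k}(G\phi)(r,k)\cdot\frac1n\sum_iz_{ir}g_j(i,k)\Big|\le\|G\phi\|\,\rho_j\le2.02\,\zeta .
\]

If $i$ is not wild for $\theta$, then $|u_i|\le3+2\Lambda$. If $r$ is not wild for $\phi$ and $i$ is not wild for $\hat c$, then $|u_{ir}|\le\Lambda(1+2\Lambda^2)$. These payoffs are not clipped. The remaining players form at most a $2Z^{-29}$ fraction of their type, and their payoffs have magnitude at most $Z^{13}$. This gives (4).
\end{proof}

Let $T=Z^3$. For each stage game $(h,s)$, draw $T$ independent copies of $(\omega,s_1,\dots,s_{h-1},U)$, independently of the signals and of training. Applying the decoders with $s_h=s$ gives $T$ joint actions with their reports. We call these the \emph{samples} and mark their quantities with a superscript $t\in[T]$. For a player $x$, let $\Reg_x$ be the maximum over her actions of the sample mean of her clipped frozen payoff, minus the sample mean of her clipped actual payoff. This quantity may be negative.

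\begin{lemma}\label{lem:samples}
With probability at least $0.4$, the event of Lemma \ref{lem:regular} holds, no sample has $N\in J$, and for every carrier or auditor $x$ the average of $\Reg_x$ over the stage games is at most $\eta$.
\end{lemma}
\begin{proof}
Consider a modified training run in which episode $q$ uses $J\cap[q-1]$ in place of $J$. By \eqref{eq:label}, its rewards in episode $q$ depend only on signals of index at most $q$. A stage game is played at most once per episode, so the joint action submitted to it in episode $q$ is independent of its signals $g_q,\dots,g_N$. Likewise, the sampled joint actions are independent of $g_N$, since $N>K$.

If a joint action is independent of $g_j$, then $\rho_j>\zeta$ has probability at most $2(nd+1)e^{-n\zeta^2/8}$ by Hoeffding's inequality. By \eqref{eq:params} and a union bound, with probability at least $0.99$ this happens in none of the cases just listed. The modified run then coincides with the true run, and no sample has $N\in J$.

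Next, fix signals satisfying Lemma \ref{lem:regular} and an output that is an $\epsilon$-CCE. A player may deviate to a separate fixed action in every stage game. This affects neither the states nor the other players' actions. Her best gain in reward, averaged over the stage games, is therefore at most $2\beps$, which is $16\Lambda^3\beps$ in payoff. By Lemma \ref{lem:basic}(2), freezing the report changes these gains negligibly. By Hoeffding's inequality, each sampled gain is within $4\Lambda^3\beps$ of its mean except with probability $2e^{-Z/8}$. A union bound over at most $Z^{164}$ gains shows that all the averages are at most $\eta$, with conditional probability at least $0.99$. The learner succeeds with probability at least $1/2$, and the claim follows.
\end{proof}

\subsection{Consequences of equilibrium}

Work on the event of Lemma \ref{lem:samples}. For a stage game, let $p\in\R^N$ be the empirical distribution of the labels $v^t$. Let $\cJ=\bigcup_tJ^t$, so that $|\cJ|\le Z^{12}$. Define
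\[
W_i(j,k)=\frac1{dT}\sum_t\phi^t_j\,w^t(i,k),\qquad \cE_i=\|W_i\|_2,\qquad\bar\cE=\frac1n\sum_i\cE_i .
\]
Thus $\cE_i$ measures the part of carrier $i$'s residual that does not average out. Call a stage game \emph{good} if $\|p\|_2\le20\Lambda\sigma$ and $\bar\cE\le20\eta$.

\begin{lemma}\label{lem:good}
At least half of the stage games are good.
\end{lemma}
\begin{proof}
Fix a stage game. By Lemma \ref{lem:basic}(4), we may ignore clipping at negligible cost.

\emph{Actual payoffs.} In each sample, the carriers' average payoff is $\la y,\lambda g_v-f+G\theta\ra$ and the auditors' is $\la f,y-G\hat c\ra$. Their sum is $\lambda c_v+\theta\cdot(c_J-\hat c)$. If $v\notin J$ then $|c_v|\le2\zeta$, and otherwise we use \eqref{eq:label}. In both cases, Lemma \ref{lem:basic} bounds the sum by $2\lambda\sigma=2\eta$ plus a negligible term.

\emph{Auditors' deviations.} With the better of her two actions, auditor $(i,r)$ has mean frozen payoff $|\sum_{j,k}g_j(r,k)W_i(j,k)|$. By Lemma \ref{lem:regular}(3), the average over all auditors is at least $\bar\cE/2$.

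\emph{Carriers' deviations.} Let $y'=Gp/(\Lambda\|p\|_2)$. Carrier $i$ picks $k$ uniformly and a sign with mean $y'(i,k)$, or with mean zero if $i$ is wild for $p$. Up to a negligible error from the wild indices, the carriers' average frozen payoff is
\[
\frac1T\sum_t\la y',\lambda g_{v^t}-f^t+G\theta^t\ra\overset{(i)}\ge\frac{\lambda\|Gp\|^2-3\zeta}{\Lambda\|p\|_2}\overset{(ii)}\ge\frac{\lambda\|p\|_2}{2\Lambda}-3\zeta\sqrt T .
\]
Here $(i)$ uses Lemma \ref{lem:basic}(3) and $\|p\|_1=1$, and $(ii)$ uses Lemma \ref{lem:regular}(1) and $\|p\|_2\ge T^{-1/2}$. The last term is negligible.

Together, these estimates give
\[
\frac1n\sum_i\Reg_i+\frac1{n^2}\sum_{i,r}\Reg_{ir}\ \ge\ \frac{\lambda\|p\|_2}{2\Lambda}+\frac{\bar\cE}2-3\eta .
\]
The left side averages at most $2\eta$ over the stage games. So the nonnegative quantity $\lambda\|p\|_2/\Lambda+\bar\cE$ averages at most $10\eta$, and Markov's inequality finishes the proof.
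\end{proof}

\subsection{Consequences of bounded memory}

Fix a stage game, a set $V\subset[n]$ and $j\in\cJ$. Let $x_j^V$ be the orthogonal projection of $g_j$ onto
\[
\mathrm{span}\Big(\{\one_Vy^t:t\in[T]\}\cup\{\one_Vg_{j'}:j'\in\cJ,\ j'<j\}\Big),\qquad\text{and let}\quad I(V)=\sum_{j\in\cJ}\|x^V_j\|_2^2 .
\]
This measures how well the actions of the carriers in $V$ predict each signal, given the earlier signals. The next lemma is the only place where memory enters.

\begin{lemma}\label{lem:info}
With probability at least $0.99$, both of the following hold whenever $|\cJ|\le Z^{12}$ in all stage games.
\begin{enumerate}
\item For every stage game and every $V$, $I(V)\le4|V|(b+\log n)+4Z^{25}$.
\item For every choice of one set $V$ per stage game, the sum of the $P$ values $I(V)$ is at most $4n(b+2P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the sampled seeds and states, which are independent of the signals. Fix candidate values for $V$, $\cJ$, $M_0$ and $(M_i)_{i\in V}$. The vectors $\one_Vy^t$ are then fixed. The subspace defining $x_j^V$ depends only on earlier signals and has dimension at most $2Z^{12}$. Applying Lemma \ref{lem:chi} conditionally, one index at a time, gives $\E\exp(I(V)/4)\le\exp(Z^{24})$.

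By Markov's inequality, a fixed candidate violates (1) with probability at most $\exp(Z^{24}-Z^{25}-|V|(b+\log n))$. The number of candidates with a given $|V|$, over all stage games, is at most
\[
P\,2^L(N+1)^{Z^{12}}(2^bn)^{|V|}\le\exp\big(Z^{14}+|V|(b+\log n)\big).
\]
A union bound proves (1). For (2), the stage games have independent signals, so a fixed candidate fails with probability at most $\exp(PZ^{24}-n(b+2P))$. There are at most $2^{nb+L}(2^n(N+1)^{Z^{12}})^P$ candidates, and a union bound applies again.
\end{proof}

The following lemma separates the two costs described in the proof overview. In a good stage game, put $\mu=\sigma/(100\Lambda^3)$ and $V_0=\{i:\cE_i>20\eta/\mu\}$. Then $|V_0|\le\mu n$.

\begin{lemma}\label{lem:dichotomy}
On the event of Lemma \ref{lem:samples}, consider a good stage game and any partition $V_1,\dots,V_Q$ of $[n]\setminus V_0$. At least one of the following holds:
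\[
\text{(a)}\quad\frac1n\sum_{\nu=1}^QI(V_\nu)\ge\Omega\Big(\frac d{\sigma^2\ell^2}\Big),\qquad\qquad
\text{(b)}\quad\frac1n\sum_{\nu=1}^Q\Big(I(V_\nu)\sum_{i\in V_\nu}\cE_i^2\Big)^{1/2}\ge\frac\sigma2 .
\]
\end{lemma}
\begin{proof}
Let $\bar V=[n]\setminus V_0$. For $j\in\cJ$, put $x_j=\sum_{\nu\ge1}x_j^{V_\nu}$ and $o_j=\one_{\bar V}g_j-x_j$. By construction, $o_j$ is orthogonal to every $y^t$, and to $g_{j'}$ and $o_{j'}$ for all $j'<j$ in $\cJ$. Moreover $\la o_j,g_j\ra=\|o_j\|^2\le1$. Write $X\phi=\sum_j\phi_jx_j$ and $O\phi=\sum_j\phi_jo_j$, so that $\|O\phi\|\le1$. Let
\[
\Xi=\sum_{j\in\cJ}\|x_j\|^2=\frac1{nd}\sum_{\nu\ge1}I(V_\nu).
\]
Call a sample \emph{light} if $j^-\ge1$ and $\sum_{j\in\cJ\cap[j^-,j^+)}\|x_j\|^2\le1/100$.

\emph{Case 1: more than a quarter of the samples are not light.} We count the labels of these samples. If $j^-=0$, the label is a power of two. Otherwise, suppose $v$ is an odd multiple of $2^\kappa$. Neither of $v\pm2^\kappa$ lies in $(j^-,j^+]$, so $[j^-,j^+)\subset[v-2^\kappa,v+2^\kappa)$. For fixed $\kappa$, these larger intervals are disjoint for different $v$, and each contributes more than $1/100$ to $\Xi$. There are thus at most $(D+1)(1+100\Xi)$ such labels. By Cauchy--Schwarz,
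\[
\tfrac14\le\|p\|_2\sqrt{(D+1)(1+100\Xi)} .
\]
Since $\|p\|_2\le20\Lambda\sigma$, this gives $1+100\Xi\ge\Omega(1/(\sigma^2\ell^2))$. The right side is large by \eqref{eq:params}, and (a) follows.

\emph{Case 2: at least three quarters of the samples are light.} We bound $\la X\phi,w\ra$ from below in each sample. It is zero if $j^-=0$. Otherwise $O\phi$ is orthogonal to $y$ and to $G\hat c_{<j^-}$, so
\begin{equation}\label{eq:key}
\la X\phi,w\ra=\la\one_{\bar V}G\phi,w\ra+\la O\phi,G\hat c_{\ge j^-}\ra .
\end{equation}
The quantity $\la G\phi,w\ra=\phi\cdot c-\la G\phi,G\hat c\ra$ is negligible, by Lemmas \ref{lem:regular}(1) and \ref{lem:basic}(1). Apart from a negligible contribution of wild indices, $|\la\one_{V_0}G\phi,w\ra|\le\mu\Lambda(1+2\Lambda^2)\le0.03\sigma$. The first term of \eqref{eq:key} is therefore at least $-0.04\sigma$.

Since $\tau_{j^-+1}<2\sigma$ and $\phi_{j^-}\hat c_{j^-}\ge0$, the second term always satisfies
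\[
\la O\phi,G\hat c_{\ge j^-}\ra=\phi_{j^-}\hat c_{j^-}\|o_{j^-}\|^2+\la O\phi,G\hat c_{>j^-}\ra\ge-2.02\sigma .
\]
For a light sample we can do better. Let $\tau=\tau_{j^-}\ge2\sigma$. Then $\phi\cdot\hat c\ge\sqrt{\tau^2-\sigma^2}\ge0.866\tau$ and $\|X\phi\|\le0.1$. The indices in $V_0$ contribute at most $2\mu\Lambda^3$, plus a negligible term, to $\la G\phi,G\hat c_{\ge j^-}\ra$. Hence
\[
\la O\phi,G\hat c_{\ge j^-}\ra=\la G\phi-\one_{V_0}G\phi-X\phi,\ G\hat c_{\ge j^-}\ra\ge0.866\tau-0.03\sigma-0.101\tau\ge1.5\sigma .
\]
So \eqref{eq:key} is at least $1.4\sigma$ for light samples and at least $-2.1\sigma$ for all samples. Averaging gives
\[
\frac\sigma2\le\frac1T\sum_t\la X\phi^t,w^t\ra=\frac1n\sum_{\nu\ge1}\sum_{i\in V_\nu}\sum_{j,k}x_j(i,k)W_i(j,k).
\]
Applying Cauchy--Schwarz within each $V_\nu$ yields (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For each choice of $\sigma$, fix an outcome in which Lemmas \ref{lem:samples} and \ref{lem:info} both hold.

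\emph{First bound.} Let $\sigma^2=\eta\sqrt d$ and $b'=b+\log n$. In any good stage game, take
\[
V_\nu=\{i\notin V_0:\ 2^{\nu-1}\eta\le\max\{\cE_i,\eta\}<2^\nu\eta\}.
\]
There are $\cO(\log Z)$ nonempty classes, and each has $2^\nu\eta\le40\eta/\mu=\cO(\Lambda^3)$. By Lemma \ref{lem:info}(1), the left side of (a) is at most $5b'$. The left side of (b) is at most
\[
\frac2n\sum_\nu\Big(\sqrt{|V_\nu|b'}+Z^{25/2}\Big)\sqrt{|V_\nu|}\;2^\nu\eta\ \le\ 4\sqrt{b'}\,(\bar\cE+\eta)+\cO(Z^{-2})=\cO(\eta\sqrt{b'}).
\]
Lemma \ref{lem:dichotomy} therefore gives
\[
b'\ge\Omega\Big(\min\Big\{\frac d{\sigma^2\ell^2},\frac{\sigma^2}{\eta^2}\Big\}\Big)\ge\Omega\Big(\frac{\sqrt A}{\beps\,\ell^{7/2}}\Big).
\]
The last expression is $\Omega(\ell^{3/2})$ by hypothesis, while $\log n=\cO(\ell)$. Thus $b\ge\sqrt A/(\beps\ell^4)$.

\emph{Second bound.} Let $\sigma^5=d\eta^2$ and $b''=b/P+2$. In each good stage game, use the single class $V_1=[n]\setminus V_0$. By Lemmas \ref{lem:good} and \ref{lem:info}(2), one of these games has $I(V_1)\le8nb''$. By the definition of $V_0$, it also has $\sum_{i\in V_1}\cE_i^2\le400n\eta^2/\mu$. Lemma \ref{lem:dichotomy} gives
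\[
b''\ge\Omega\Big(\min\Big\{\frac d{\sigma^2\ell^2},\frac{\sigma^3}{\eta^2\Lambda^3}\Big\}\Big)\ge\Omega\Big(\frac{A^{3/5}}{\beps^{4/5}\ell^{16/5}}\Big).
\]
This is $\Omega(\ell^{4/5})$ by hypothesis, so the additive $2$ can be dropped. The bound follows from $P\ge HS/2$.
\end{proof}

\section{Proofs for Compressed V-Learning}

In this section, we prove Theorem \ref{thm:upper}. The argument follows \cite[Appendix B]{vlearning}, with one additional error term for compression. It uses Lemmas \ref{lem:bandit} and \ref{lem:encode}, which are proved in Appendix \ref{app:bandit}. All union bounds range over $\mathrm{poly}(m,H,S,A,K)$ events of probability $\cO(e^{-\iota})$, so their total is at most $\delta$. If one of these events occurs, the agents truncate their strings to the allowed length.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Memory.} A pair $(h,s)$ with $N_h(s)$ visits has $\tlO(H)$ phases, each of length at most $N_h(s)/H+1$. By Lemma \ref{lem:encode}, it costs $\tlO(HA+\sqrt{HN_h(s)})$ bits. Summing over $(h,s)$ and using $\sum_sN_h(s)=K$ gives the bound on $b$.

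\emph{Weighted regret.} We have $\alpha_t^{i+1}/\alpha_t^i=1+H/i$. Hence, within phase $\nu$, the weight $\alpha_t^i$ equals $e\alpha_t^{t_\nu}$ times the factor applied to the loss. By Lemma \ref{lem:bandit}, the $\alpha_t^i$-weighted regret after $t$ visits is $\cO(\iota^2\sqrt A)\sum_{\nu:t_\nu\le t}\alpha_t^{t_\nu}\sqrt{n_\nu}$.

Every visit $i$ in phase $\nu$ satisfies $i\le2t_\nu\le2Hn_\nu$. The completed phases thus contribute at most $\sum_i\alpha_t^i\sqrt{2H/i}$ to the last sum. The current phase contributes at most $\min\{1,2H/t\}\sqrt{t/H+1}$. By Lemma \ref{lem:alpha}, the weighted regret is $\cO(\iota^2\sqrt{HA/t})$.

\emph{Compression error.} Condition on the training data, and fix $(h,s,t)$. Let $\pi^i$ be the product distribution played at visit $i$, and let $\hat{\mathbf a}^i$ be the stored joint action for its batch. For any fixed functions $F^i$ with values in $[0,H]$, we claim that with high probability
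\begin{equation}\label{eq:compress}
\Big|\sum_{i\le t}\alpha_t^i\big(F^i(\hat{\mathbf a}^i)-\E_{\pi^i}F^i\big)\Big|=\cO\big(\sqrt{H^3A\iota/t}\big).
\end{equation}
All agents have the same batches and encode independently. After the coupling in Lemma \ref{lem:encode}, the sum consists of $2\iota$-wise independent centered terms, one per batch. The squares of the bounds on these terms add up to at most $B=H^2A\sum_i(\alpha_t^i)^2\le2H^3A/t$. The moment of order $2\iota$ is the same as under full independence, and so is at most $2(2\iota B)^\iota$. Markov's inequality gives \eqref{eq:compress} except with probability $2e^{-\iota}$.

\emph{Optimism and pessimism.} Fix a player $j$, and let $V^k$ be her estimates at the start of episode $k$. With $k^1,\dots,k^t$ the visits to $(h,s)$ before episode $k$, define $\underline V^k_{H+1}=0$ and
\[
\underline V_h^k(s)=\max\Big\{0,\ \sum_{i\le t}\alpha_t^i\big(r_{j,h}^{k^i}+\underline V_{h+1}^{k^i}(s_{h+1}^{k^i})-\beta_i\big)\Big\}.
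\]
Let $Q^i=(r_{j,h}+\P_hV^{k^i}_{h+1})(s,\cdot)$, and define $\underline Q^i$ in the same way from $\underline V$. For $t\ge1$ and any action $a'$,
\[
\sum_i\alpha_t^iQ^i(a',\hat{\mathbf a}^i_{-j})\overset{(i)}\le\sum_i\alpha_t^i\,\E_{\pi^i}Q^i+\cO\big(\iota^2\sqrt{H^3A/t}\big)\overset{(ii)}\le\tilde V_h^k(s).
\]
Here $(i)$ uses \eqref{eq:compress} and the weighted regret bound. Step $(ii)$ uses the Azuma--Hoeffding inequality and $\sum_i\alpha_t^i\beta_i\ge\beta_t$. In the same way, without the regret term, $\sum_i\alpha_t^i\underline Q^i(\hat{\mathbf a}^i)\ge\underline V_h^k(s)$.

Suppose the output policy is at $(h,s)$ with index $k$. Backward induction on $h$ now shows that following it earns player $j$ at least $\underline V_h^k(s)$. It also shows that deviating earns her at most $V_h^k(s)$, even if she is told the current index at the start of every step. Both statements are trivial when $t=0$.

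\emph{Summation.} Her gain from deviating is therefore at most $\frac1K\sum_k\delta_1^k$, where $\delta_h^k=(V_h^k-\underline V_h^k)(s_h^k)\ge0$. If $(h,s_h^k)$ has $t\ge1$ earlier visits, the definitions give $\delta_h^k\le\sum_i\alpha_t^i\delta_{h+1}^{k^i}+4\beta_t$. First visits contribute at most $HS$ in total. By Lemma \ref{lem:alpha},
\[
\sum_k\delta_h^k\le HS+\Big(1+\frac1H\Big)\sum_k\delta_{h+1}^k+\cO\big(\iota^2\sqrt{H^3SAK}\big).
\]
Unrolling over $h$ bounds the gain by $\cO(H^2S/K+\iota^2\sqrt{H^5SA/K})$. The first term is dominated when $K\ge S$, and the claimed bound is trivial otherwise.
\end{proof}

\section{Adversarial Bandit with Compressible Iterates}\label{app:bandit}

In this section, we analyze one phase of Algorithm \ref{alg:bandit}, with losses as in Lemma \ref{lem:ix}. A phase that is cut short is padded with zero losses for the analysis. If $n\le A$, there is one batch, the regret is at most $n\le\sqrt{An}$, and we store one uniform action. We therefore assume $n>A$.

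\begin{lemma}\label{lem:bandit}
With probability at least $1-\cO(An)e^{-\iota}$, both of the following hold.
\begin{enumerate}
\item For all $t\le n$ and all $a$, $\sum_{i\le t}(p_i\cdot l_i-l_i(a))=\cO(\iota^2\sqrt{An})$, where $p_i$ is the distribution used in round $i$.
\item There are distributions $q_\tau$, jointly described by $\tlO(A+\sqrt n)$ bits, with $|\log(p_\tau(a)/q_\tau(a))|\le12\iota\Delta$ for all $\tau$ and $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume the conclusions of Lemma \ref{lem:ix} for all $t$ and $a$. By a Chernoff bound, we may also assume that action $a$ is played at most $2Ap_\tau(a)+\iota$ times in batch $\tau$. Then $\hat L_\tau(a)\le2A+\iota/\gamma\le3\iota\sqrt{An}$, and
\begin{equation}\label{eq:variance}
\sum_{\tau,a}p_\tau(a)\hat L_\tau(a)^2\le\sum_{\tau,a}(2Ap_\tau(a)+\iota)\hat L_\tau(a)\le2An+\iota A(n+\iota/\gamma)\le4\iota^2An .
\end{equation}

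We show by induction that $\Phi=\sum_a\Psi_a$, which starts at $A$, stays below $eA$. If $\Phi\le eA\le e^\iota$, then for every $a$
\begin{equation}\label{eq:invariant}
\log(W/w_a)+\Delta\Theta_a\le1 .
\end{equation}
Hence $w_a\ge W/e$ and $|z_a|\le1/(8\iota)$, and no update is skipped. Put $u=-\log(1-z_a)$, so that $u\le z_a+z_a^2$ and $|u|\le2|z_a|$. If $x''$ is the projection of $x'=x_a+u$ onto $[-\Delta,\Delta]$, then $x''^2/2+\Delta|x'-x''|\le x'^2/2$. The update therefore increases $\log\Psi_a$ by at most
\[
\iota\big((1+x_a)u+u^2/2\big)\le\iota\big((1+x_a)z_a+3.5z_a^2\big).
\]
Using $e^y\le1+y+y^2$ for $|y|\le1$, it multiplies $\Psi_a$ by at most $1+\iota(1+x_a)z_a+8\iota^2z_a^2$.

The choice of $p_\tau$ gives $\sum_a(1+x_a)\Psi_az_a=0$. Its normalizing constant is at most $1.5e\Phi/W$, so
\[
\sum_a\Psi_az_a^2\le\frac{3e^2\Phi}{W^2}\sum_ap_\tau(a)(w_az_a)^2\le\frac{3e^2\Phi}{W^2}\sum_ap_\tau(a)\hat L_\tau(a)^2 .
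\]
By \eqref{eq:variance}, the total increase of $\log\Phi$ is at most $96e^2\iota^4An/W^2<1$. This completes the induction.

After any number of complete batches, $\sum_\tau(p_\tau\cdot\hat L_\tau-\hat L_\tau(a))=W-w_a\le W$. By Lemma \ref{lem:ix}, passing to the true losses adds $\cO(\iota\sqrt{An})$. An incomplete batch adds at most $A$. This proves (1).

For (2), note that $w_a\le(1+n)W$. So \eqref{eq:invariant} gives $\Theta_a\le2\iota/\Delta$. Define
\[
\psi_a=(\iota+1)\big(\log(W/w_a)-x_a\big)+\iota\Delta\Theta_a .
\]
In each update, $\log(W/w_a)-x_a$ moves by exactly the increase of $\Theta_a$ in absolute value. Thus $\psi_a$ starts at zero and has total variation at most $6\iota^2/\Delta$. Moreover,
\[
\Big|\log\frac{W(1+x_a)\Psi_a}{w_a}-\psi_a\Big|=\big|(\iota+1)x_a+\iota x_a^2/2+\log(1+x_a)\big|\le5\iota\Delta .
\]
Keep a value $\tilde\psi_a\in\iota\Delta\mathbb Z$, initially zero. Whenever $|\psi_a-\tilde\psi_a|>\iota\Delta$, reset it to the nearest grid point, and record the batch, the action and the new value in $\cO(\iota)$ bits. Between resets, $\psi_a$ moves by at least $\iota\Delta/2$. So there are $\cO(A\iota/\Delta^2)=\tlO(A+\sqrt n)$ records. The distributions $q_\tau(a)\propto\exp(\tilde\psi_a)$ satisfy (2).
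\end{proof}

\begin{lemma}\label{lem:encode}
Fix iterates $p_\tau$ satisfying Lemma \ref{lem:bandit}(2). A randomized encoder produces $\tlO(A+\sqrt n)$ bits that determine actions $\hat a_\tau$ for all batches. These actions can be coupled with $2\iota$-wise independent actions $a^*_\tau\sim p_\tau$ so that the two sequences agree except with probability $\cO(n)e^{-\iota}$.
\end{lemma}
\begin{proof}
Let $\varrho=12\iota\Delta$. There are at most $2n/A$ batches, and $(n/A)\iota\varrho^2=\tlO(\sqrt n)$. If $\iota\varrho^2>1$, we can afford to store an independent sample for every batch. Otherwise, store the $q_\tau$, and split the batches into $\tlO(\sqrt n)$ groups of size at most $\Gamma=\lfloor1/(\iota\varrho^2)\rfloor$.

For one group, let $\mathsf P=\prod p_\tau$ and $\mathsf Q=\prod q_\tau$. Under $\mathsf P$, the variable $\log(\mathsf P/\mathsf Q)$ is a sum of at most $\Gamma$ independent terms in $[-\varrho,\varrho]$. Each has mean $\mathrm{KL}(p_\tau\|q_\tau)\le(e^\varrho-1)^2\le4\varrho^2$. By Hoeffding's inequality, the sum exceeds $6$ with probability at most $e^{-\iota}$.

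Draw $\lceil2e^6\iota\rceil$ proposals from $\mathsf Q$, and accept each with probability $\min\{1,e^{-6}\mathsf P/\mathsf Q\}$ using fresh coins. Store the index of the first accepted proposal, or the index $1$ if there is none. An accepted proposal has law proportional to $\min\{\mathsf P,e^6\mathsf Q\}$, which is within $e^{-\iota}$ of $\mathsf P$ in total variation. Each trial succeeds with probability at least $e^{-6}/2$, so all fail with probability at most $e^{-\iota}$.

The decoder must be able to regenerate the proposals. Up to a further total variation error of $e^{-\iota}$, those of one group can be generated from $R=\cO(\Gamma\iota^2)$ uniform bits. We take $R$ large enough that $2^R$ exceeds the number of groups. Store a uniformly random polynomial of degree less than $2\iota$ over the field with $2^R$ elements, and use its values at distinct points as the bit strings of the groups. This costs $2\iota R=\tlO(1/\Delta^2)=\tlO(\sqrt n)$ bits, and makes any $2\iota$ groups independent.

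Finally, using independent auxiliary randomness for each group, couple its output with an exact sample from $\mathsf P$ so that they differ with probability at most $3e^{-\iota}$. Any $2\iota$ batches lie in at most $2\iota$ groups, and each $\mathsf P$ is a product distribution. The exact samples are therefore $2\iota$-wise independent.
\end{proof}

\end{document}
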